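# Near-Linear Time Algorithms for Exact Optimal Binning and Segmentation under Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact fitting of a staircase function with few steps to $N$ ordered samples. This is optimal binning in calibration, the V-optimal histogram problem in databases, and multiple changepoint detection in statistics. Its worst-case time bound has been quadratic in $N$ since Fisher's work in 1958. For the weighted square error, we give deterministic algorithms that take $O(N\log^2N)$ time with a penalty per step, and $O(KN\log^2N)$ time with a budget of $K$ steps. The method applies to all convex losses, given elementary operations on sums of consecutive losses. In particular, it handles the absolute, quantile and Huber losses with polylogarithmic overhead, with or without a monotonicity constraint. We also show that, under the min-plus convolution hypothesis, the budgeted problem cannot be solved in $O((NK)^{1-\varepsilon})$ time. This conditionally determines its complexity up to subpolynomial factors.

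## I. Introduction

### A. Calibration

A calibrator converts the scores of an estimator into predictions with small loss. The standard nonparametric calibrators are staircase functions, which split the ordered scores into bins and assign one level to each bin. Quantile binning fixes the bins in advance [2]. Isotonic regression learns them, but gives no control over their number.

Gokcesu and Gokcesu [1] give offline, online and anytime algorithms for isotonic calibration under strictly convex losses. Part of their motivation is that the number and locations of bins are hard to optimize directly. We show that this direct optimization can be done exactly, and almost as fast as isotonic regression.

### B. Optimal Binning and Segmentation

For the square error, dynamic programming finds the best $K$-step staircase in $O(KN^2)$ time [3], [4], [5]. With a penalty per step, it takes $O(N^2)$ time [6]. Inequality pruning [7] and functional pruning [8], [9], [10] are often much faster, but remain quadratic in the worst case. Quadratic bounds are also known for the penalized problem under the absolute and Huber losses [11], [12]. Faster algorithms exist if approximation is allowed [13].

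Hardwick and Stout [14] describe the minimal time for the exact $K$-step problem as a long-standing open question. We know of no earlier subquadratic worst-case algorithm for the penalized problem, or for the budgeted problem with general $K$.

### C. Reduced Isotonic Regression

Without a limit on the steps, the best monotone staircase is found by pooling adjacent violators [1], [15]. With a limit, the problem is called reduced isotonic regression. Under the square error, its steps are unions of the pooled blocks and the bin costs satisfy the Monge inequality [14]. The algorithm of Chi and Lian [16] therefore solves this case in $O(N\log N)$ time. The reduction fails for other losses. Under the absolute error, for example, an optimal step can end inside a pooled block [14].

### D. Contributions and Organization

We obtain the following deterministic worst-case running times.

| Losses | Penalty per step | At most $K$ steps |
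|---|---|---|
| Weighted square error | $O(N\log^2N)$ | $O(KN\log^2N)$ |
| Convex piecewise quadratic (absolute, quantile, Huber, expectile, hinge) | $O(N\log^4N)$ | $O(KN\log^4N)$ |
| Any convex losses, counting the operations of Assumption 1 | $O(N\log^2N)$ | $O(KN\log^2N)$ |

Requiring monotonicity costs one more factor of $\log N$.

We start from the lower envelope used in functional pruning, whose linear size was shown by Rigaill [8]. Functional pruning scans this envelope once per sample. Our main idea is to freeze it and process the later samples *backwards*. Removing a convex loss adds a concave function, so pieces can leave the lower convex hull of the envelope but never return. Each scan then becomes a binary search. The bookkeeping resembles Skyum's deletion algorithm for farthest-point Voronoi diagrams [17] and kinetic data structures [18]. The outer recursion is the standard binary decomposition [19].

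Section II proves the structural results. Sections III and IV give the offline and online algorithms. Section V treats monotone staircases, Section VI proves the lower bounds, and Section VII concludes.

## II. Optimal Staircase for Convex Losses is Determined by a Shrinking List of Arcs

### A. Problem Definition

The setting is as follows.

1. The samples have scores $x_1<\dots<x_N$. Unordered samples are sorted first, and samples with equal scores are merged by adding their losses.
2. Sample $n$ has a continuous convex loss $l_n$ on a compact interval $\Theta$. For losses defined on $\mathbb R$, nothing is lost by taking any $\Theta$ that contains a minimizer of each $l_n$.
3. A staircase with $k$ steps consists of cuts $0=n_0<\dots<n_k=N$ and one level in $\Theta$ for each bin $(n_{h-1},n_h]$. We write $z_n$ for the level given to sample $n$.

**Definition 1.** Given $\lambda\ge0$, the *penalized problem* is to minimize $\sum_n l_n(z_n)+\lambda k$ over all staircases. Given $K$, the *budgeted problem* is to minimize $\sum_n l_n(z_n)$ subject to $k\le K$. The *monotone* versions also require $z_1\le\dots\le z_N$.

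For $i<j$, let
$$L_{ij}(\theta)=\sum_{n=i+1}^{j}l_n(\theta),\qquad c(i,j)=\min_{\theta\in\Theta}L_{ij}(\theta).$$

**Assumption 1.** The following basic operations are available.

- **(O1)** Given $i<j$ and $t$, return the interval $\{\theta\in\Theta:L_{ij}(\theta)\le t\}$.
- **(O2)** Given $i<j$, a closed interval $J\subseteq\Theta$ and a slope $s$, return the minimum of $L_{ij}(\theta)-s\theta$ on $J$ and its smallest minimizer.
- **(O3)** Given two functions of the form $s\mapsto g+\min_{\theta\in J}[L_{ij}(\theta)-s\theta]$, whose intervals satisfy $\max J\le\min J'$, return a slope at which they agree. We call this only when such a slope exists.

Geometrically, (O3) finds a common tangent of two convex curves. An *operation* is a basic operation or a unit-cost step of a real-number random access machine. Section III-C implements the basic operations for specific losses.

Both problems are solved by recursions of the form
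$$F_j=\min_{0\le i<j}\,[G_i+c(i,j)],\qquad j=1,\dots,N. \tag{1}$$
For the penalized problem, $G_0=0$ and $G_j=F_j+\lambda$, and the optimum is $G_N$. For the budgeted problem, we run (1) $K$ times. In run $k$, $G_i$ is the least loss of the first $i$ samples with exactly $k-1$ steps. Cuts with $G_i=\infty$ are ignored throughout.

**Example 1.** For the square error with targets $0,1,0$, we have $c(0,2)+c(1,3)=1$ and $c(0,3)+c(1,2)=2/3$. The Monge inequality fails, so the usual matrix searching methods do not apply to (1).

### B. Linear Size of the Envelope

**Definition 2.** An *arc* $p$ consists of a nonempty closed interval $J_p\subseteq\Theta$ and a cut $i_p$, called its *owner*. A list of arcs is *ordered* if $\max J_p\le\min J_q$ whenever $p$ precedes $q$. For $j>i_p$, define
$$\phi_p(j,s)=\min_{\theta\in J_p}\,[G_{i_p}+L_{i_pj}(\theta)-s\theta].$$

The size bound in the next lemma is that of [8]. We include its proof.

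**Lemma 1.** Let $I$ be a set of $R$ cuts with known $G_i$, and let $J\subseteq\Theta$ be a closed interval. With $O(R\log(2R))$ operations, we can cover $J$ by an ordered list of at most $2R-1$ arcs with the following property. For every $j>\max I$ and $\theta\in J_p$, the owner $i_p$ minimizes $G_i+L_{ij}(\theta)$ over $i\in I$.

*Proof.* For $i<i'$, the difference
$$[G_i+L_{ij}(\theta)]-[G_{i'}+L_{i'j}(\theta)]=G_i-G_{i'}+L_{ii'}(\theta)$$
is convex and independent of $j$. It is nonpositive on an interval, which (O1) returns.

Label each $\theta\in J$ by its smallest minimizing cut. For $i<i'$, the labels $i,i',i$ cannot appear in this order. Hence the sequence of labels of the maximal constant runs has no alternation $a,b,a,b$. Such a sequence over $R$ symbols has length at most $2R-1$ [20]. We take the closures of the runs as arcs. By continuity, each owner remains a minimizer on the closure.

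To compute the runs, split $I$ into halves and recurse. Each cell of the common refinement of the two results has two competing cuts, so it needs one call to (O1). The merge is therefore linear. ∎

With $J=\Theta$, Lemma 1 gives
$$\min_{i\in I}\,[G_i+c(i,j)]=\min_p\phi_p(j,0)\qquad\text{for all }j>\max I. \tag{2}$$

### C. Persistence of Domination

In this subsection, $p,q,r$ appear in this order in an ordered list. All times $j,j'$ exceed all owners.

**Definition 3.** The arc $q$ is *dominated* by $p$ and $r$ at time $j$ if, for some slope $s$,
$$\phi_q(j,s)\ge\max\{\phi_p(j,s),\phi_r(j,s)\}. \tag{3}$$

**Lemma 2.** If $q$ is dominated by $p$ and $r$ at time $j$, then for every slope $t$,
$$\phi_q(j,t)\ge\min\{\phi_p(j,t),\phi_r(j,t)\}.$$

*Proof.* We omit $j$. For $t<t'$, the definition of $\phi$ gives
$$\phi_p(t')\ge\phi_p(t)-(t'-t)\max J_p,\qquad \phi_q(t')\le\phi_q(t)-(t'-t)\min J_q.$$
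Thus $\phi_q-\phi_p$ is nonincreasing. In the same way, $\phi_q-\phi_r$ is nondecreasing. Both are nonnegative at the slope $s$ in (3). So the first is nonnegative for $t\le s$, and the second for $t\ge s$. ∎

The following lemma is the key step.

**Lemma 3.** If $q$ is dominated by $p$ and $r$ at time $j$, then it is dominated by them at every earlier time $j'$.

*Proof.* Let $s$ satisfy (3). Let $a\in J_p$ and $b\in J_r$ attain $\phi_p(j,s)$ and $\phi_r(j,s)$. Then $J_q\subseteq[a,b]$.

Let $\sigma\theta+\beta$ be an affine function that agrees with $L_{j'j}$ at $a$ and $b$, and put $s'=s-\sigma$. Passing from $(j,s)$ to $(j',s')$ adds the same function $\sigma\theta-L_{j'j}(\theta)$ to the objective of every arc. This function equals $-\beta$ at $a$ and $b$. By concavity, it is at least $-\beta$ on $[a,b]$. Therefore
$$\phi_q(j',s')\ge\phi_q(j,s)-\beta,$$
$$\phi_p(j',s')\le\phi_p(j,s)-\beta,\qquad\phi_r(j',s')\le\phi_r(j,s)-\beta.$$
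Hence (3) holds at $(j',s')$. ∎

**Lemma 4.** Suppose that no two arcs consist of the same single point. Then domination at a given time can be tested with $O(1)$ operations.

*Proof.* If $\max J_p=\max J_r$, then $J_q$ and $J_r$ would be the same single point. So $\max J_p<\max J_r$, and similarly $\min J_p<\min J_r$.

For every arc, $\phi(s)=-s\max J+O(1)$ as $s\to\infty$, and $\phi(s)=-s\min J+O(1)$ as $s\to-\infty$. The continuous function $\phi_r-\phi_p$ therefore changes sign, and (O3) finds a zero $s^*$.

If $\phi_q(s^*)\ge\phi_p(s^*)$, then (3) holds. Conversely, domination implies this inequality by Lemma 2. We check it with (O2). ∎

## III. Offline Algorithm to Find the Optimal Staircase for Convex Losses

### A. Backward Sweep

We are given an ordered list of $R$ arcs and $T$ consecutive query times, all larger than every owner. We compute $\min_p\phi_p(j,0)$ for each query time $j$ as follows.

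1. Among arcs that consist of the same single point, keep only a cheapest one. This comparison does not depend on $j$. Store the list in a balanced search tree with links between neighbors.
2. For each arc with two neighbors, compute its *expiry*: the largest query time at which they dominate it, or $-\infty$ if there is none. Keep the expiries in a priority queue.
3. For each query time $j$, from the largest to the smallest:
   - (a) WHILE some arc has expiry at least $j$, delete it and recompute the expiries of its former neighbors. The first and last arcs have no expiry.
   - (b) Find the first arc $p$ whose successor $q$ satisfies $\phi_p(j,0)\le\phi_q(j,0)$. If there is none, let $p$ be the last arc. Return $\phi_p(j,0)$ and the owner $i_p$.

**Lemma 5.** The sweep answers all queries correctly with $O((R+T)\log(R+T))$ operations and $O(R+T)$ space.

*Proof.* By Lemma 3, an arc is dominated by its current neighbors at time $j$ exactly when its expiry is at least $j$. An arc deleted at time $j$ is thus dominated at all remaining query times. By Lemma 2 with $t=0$, at each of these times one of its two neighbors is at least as good. So no deletion changes the answer to a remaining query.

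After Step 3(a), let $v_1,v_2,\dots$ be the values $\phi_p(j,0)$ along the list. No arc is dominated by its neighbors, so (3) fails at $s=0$. Consequently,
$$v_h\le v_{h+1}\quad\Longrightarrow\quad v_{h+1}<v_{h+2}.$$
The values decrease up to the arc chosen in Step 3(b) and do not decrease after it. That arc is a minimizer, and binary search finds it with $O(\log(2R))$ operations.

By Lemmas 3 and 4, an expiry is found by binary search over the query times with $O(\log(2T))$ operations. There are at most $R$ deletions, so at most $3R$ expiries are computed. Each update of the tree or the queue costs $O(\log(2R))$. ∎

### B. Complete Algorithm

Set every $F_j=\infty$ and call $\mathrm{Solve}(0,N)$, where $\mathrm{Solve}(a,b)$ works as follows.

1. IF $a=b$, return. In the penalized problem, first set $G_a=F_a+\lambda$ when $a>0$.
2. Set $m=\lfloor(a+b)/2\rfloor$ and call $\mathrm{Solve}(a,m)$.
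3. Build the arcs of the cuts $a,\dots,m$ on $\Theta$ by Lemma 1. Sweep them with the query times $m+1,\dots,b$. Whenever an answer improves $F_j$, update $F_j$ and record the owner as the predecessor of $j$.
4. Call $\mathrm{Solve}(m+1,b)$.

**Theorem 1.** For arbitrary convex losses, the penalized problem is solved exactly with $O(N\log^2N)$ operations and $O(N)$ space. The budgeted problem is solved exactly, for all budgets up to $K$, with $O(KN\log^2N)$ operations and $O(KN)$ space.

*Proof.* We claim that when $\mathrm{Solve}(a,b)$ starts, each $F_j$ with $j\in[a,b]$ equals the minimum in (1) restricted to $i<a$, and that when it returns, these $F_j$ are final.

The starting condition holds for the first call. If $a=b$, it says that $F_a$ is final. Otherwise, by induction, Step 2 makes $G_a,\dots,G_m$ available. By (2) and Lemma 5, Step 3 establishes the starting condition for Step 4. This proves the claim.

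On a range of $n$ indices, Step 3 takes $O(n\log n)$ operations and $O(n)$ temporary space. There are $O(\log N)$ recursion levels, each with total range $O(N)$. The predecessors give the optimal cuts, and (O2) gives the levels. The budgeted problem needs $K$ runs. ∎

### C. Efficient Implementation

**Theorem 2.** The penalized problem is solved exactly in the following worst-case times.

1. $O(N\log^2N)$ for the weighted square error $l_n(\theta)=\alpha_n(\theta-y_n)^2$ with $\alpha_n>0$.
2. $O(N\log^4N)$ for convex piecewise quadratic losses with $O(N)$ pieces in total.
3. $O(N\log^2N\log^2M)$ when the levels are restricted to a uniform grid of $M\ge2$ points and $L_{ij}$ can be evaluated at a grid point in constant time. This includes the weighted log-loss and the Poisson loss.

The budgeted problem takes $K$ times as long.

*Proof.* By Theorem 1, it suffices to implement the basic operations.

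1\) The coefficients of $L_{ij}$ are differences of prefix sums of $\alpha_n$, $\alpha_ny_n$ and $\alpha_ny_n^2$. Operation (O1) solves a quadratic equation. Operation (O2) clips the vertex of a parabola to $J$. Each function in (O3) has at most three pieces of degree at most two in $s$. All three operations take constant time.

2\) Write each loss as its leftmost polynomial plus one polynomial correction per breakpoint, active to the right of that breakpoint. Take a balanced search tree on all breakpoints. In version $j$ of the tree, each node stores the total correction of $l_1,\dots,l_j$ at its breakpoint, and the sum of these totals over its subtree. Path copying builds all versions in $O(N\log N)$ time and space. We also store prefix sums of the leftmost polynomials.

Descend versions $i$ and $j$ together, accumulating the corrections passed on the left. In constant time per step, this gives the polynomials of $L_{ij}$ on both sides of the current breakpoint. By convexity, one descent locates the minimizer for (O2). After locating a minimizer, two more descents locate the endpoints for (O1). Both operations take $O(\log N)$ time.

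For (O3), consider the one-sided derivatives of $L_{ij}|_J$ at its breakpoints and endpoints. These slopes are sorted. They split the $s$-axis into intervals on each of which $\min_J[L_{ij}(\theta)-s\theta]$ is a polynomial of degree at most two. The difference of the two functions in (O3) is monotone, as in the proof of Lemma 2, and (O2) evaluates it.

A binary search over the slopes of each function therefore either finds a zero or brackets all zeros within one piece. On the intersection of the two brackets, we solve an equation of degree at most two. This takes $O(\log^2N)$ time.

3\) Replace each loss by its linear interpolant on the grid. The interpolants are convex, and every bin has an optimal level on the grid. The searches of part 2 now run directly on the grid indices and take $O(\log^2M)$ time per operation. For the log-loss and the Poisson loss, $L_{ij}$ is a linear combination of two fixed functions, with coefficients given by prefix sums. ∎

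**Remark 1.** Square roots are not essential in parts 1 and 2. Once the sweep returns an owner $i$, we can recompute its answer as $G_i+c(i,j)$, which is rational in the data. Radicals then occur only in comparisons between expressions of constant size. Repeated squaring with sign tests decides these in constant time.

## IV. Online Algorithm to Find the Optimal Staircase for Square Error

As in [1], suppose that the samples arrive in the order of their scores. The backward sweep appears to need future samples. For the square error, it needs only their weights.

**Theorem 3.** Consider the penalized problem for the square error, with $\Theta$ and the weights known in advance (for example, unit weights). After each arrival, we can report the optimal objective and the last cut of an optimal staircase. The first $n$ arrivals take $O(n\log^2n)$ time in total.

*Proof.* Consider arcs whose owners are at most $m$, and a time $j>m$. The targets $y_{m+1},\dots,y_j$ contribute the same affine function of $\theta$ to every arc. This only shifts the slope in (3), so domination does not depend on these targets.

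Use the recursion of Section III-B on dyadic ranges. When a left half is completed, build its arcs and run the deletions of the sweep for the right half, with all future targets set to zero. Record the deletions. As the samples arrive, undo the deletions in reverse order, so that at time $j$ we hold the list that the sweep had at time $j$. Then perform Step 3(b) with the true targets.

The cuts $0,\dots,j-1$ are partitioned into $O(\log(2j))$ such left halves, and the best of their answers is $F_j$. A half of size $R$ costs $O(R\log(2R))$ in total. The halves completed by time $n$ have total size $O(n\log n)$, which gives the bound. ∎

## V. Extension to Monotone Staircases

Monotonicity couples the levels of adjacent bins, so (1) does not apply directly. We remove the coupling with an optimal isotonic fit $z^*$ that has no limit on its steps. Pooling adjacent violators computes such a fit with $O(N)$ calls to (O2) [15].

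**Lemma 6.** Each monotone problem in Definition 1 has an optimal solution in which every bin $(i,j]$ has its level in $[z^*_{i+1},z^*_j]$.

*Proof.* It suffices to treat the budgeted problem, since we may take $K$ to be the number of steps of a penalized optimum. By compactness, we can choose an optimal $z$ that minimizes $\sum_n|z_n-z_n^*|$. Take its maximal constant runs as bins.

Suppose that some bin starts at a sample $u$ and has level $b<z_u^*$. Choose the first such bin. Let $p\le u$ be the first index with $z_p^*>b$.

For any $v\ge p$, lowering $z_p^*,\dots,z_v^*$ by a small $\epsilon>0$ keeps $z^*$ feasible. Hence, whenever $\theta\le z_p^*$ and $\theta-\epsilon\in\Theta$, convexity gives
$$\sum_{n=p}^v[l_n(\theta-\epsilon)-l_n(\theta)]\ \ge\ \sum_{n=p}^v[l_n(z_n^*-\epsilon)-l_n(z_n^*)]\ \ge\ 0.$$
So $L_{p-1,v}$ is nonincreasing to the left of $z_p^*$. There are two cases.

1. If $p=u$, raise the level of the bin slightly, keeping it below $z_u^*$ and below the next level.
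2. If $p<u$, let the preceding bin start at $u'$ and have level $b'<b$. By the choice of $u$, we have $z^*_{u'}\le b'$, so $p>u'$. Raise $z_p,\dots,z_{u-1}$ from $b'$ to $b$.

In both cases, $z$ stays monotone, and neither its loss nor its number of steps increases. Its distance to $z^*$ strictly decreases, which is a contradiction. This proves the lower bound on the levels. Reversing the sample order and the sign of the levels proves the upper bound for the same $z$. ∎

**Theorem 4.** The operation and time bounds of Theorems 1 and 2 hold for the monotone problems with one additional factor of $\log N$.

*Proof.* Put $\tau_0=z_1^*$ and $\tau_n=z_n^*$ for $n\ge1$. Restrict the level of each bin $(i,j]$ to $[\tau_i,\tau_j]$. Every staircase that obeys these restrictions is monotone, and by Lemma 6 some optimal one obeys them. So it suffices to solve (1) with the restricted bin costs. Only Step 3 of Solve changes.

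Let $n=b-a+1$ and define the slabs $\Theta_u=[\tau_u,\tau_{u+1}]$. For each $j\in(m,b]$, we must minimize $G_i+L_{ij}(\theta)$ over
$$a\le i\le m,\qquad i\le u<j,\qquad \theta\in\Theta_u.$$

Repeated halving partitions the pairs $x\le y$ in a range of at most $n$ indices into products $X\times Y$ of intervals. These products form $O(\log n)$ rounds, one for each depth and one for the diagonal. Within a round, the sets $X$ are pairwise disjoint, and so are the sets $Y$. We use this partition twice.

1. *Slabs with $u\le m$.* The condition $u<j$ is automatic, so we partition the pairs $i\le u$. For each product, apply Lemma 1 to the cuts in $X$ on the interval $\bigcup_{u\in Y}\Theta_u$. The arcs of one round concatenate into one ordered list of size $O(n)$. Sweep it with all query times.
2. *Slabs with $u>m$.* The condition $i\le u$ is automatic. Apply Lemma 1 to all cuts $a,\dots,m$ and split the arcs at the slab boundaries, giving each single-point slab one arc. This yields $O(n)$ arcs. Partition the pairs $u\le j-1$. For each product, sweep the arcs of the slabs in $X$ with the times $j$ such that $j-1\in Y$.

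Lemma 5 applies to any ordered list, so each round costs $O(n\log n)$ operations. For each $j$, we keep the best answer. Step 3 now costs $O(n\log^2n)$ operations, which proves the claim. In the grid case, $z^*$ lies on the grid because (O2) returns smallest minimizers, so the restricted optimal levels can also be taken on the grid. ∎

## VI. Lower Bounds for Finding the Optimal Staircase

### A. The Factor $K$ is Conditionally Necessary

**Assumption 2 (min-plus convolution hypothesis).** There is no $\varepsilon>0$ for which all values $\min_{i+j=h}(a_i+b_j)$ can be computed in $O(M^{2-\varepsilon}\operatorname{polylog}U)$ time, for integer sequences of length $M$ with entries in $[-U,U]$.

Cygan et al. [21] show that this is equivalent to the same hypothesis for the *upper bound problem*: given three such sequences $a,b,e$, indexed from $0$, decide whether $a_i+b_j\le e_{i+j}$ for all $i+j<M$.

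We first encode a block of that problem. The encoding is related to the maximum consecutive subsums problem discussed in [21]. Let $a_i^t$, $b_j^t$ and $d_h$ be integers of absolute value at most $3U$, where $1\le t\le R$, $0\le i,j\le m$ and $0\le h\le2m$. Put
$$\Delta=\max\{a_i^t+b_j^t+d_h:\ 1\le t\le R,\ i+j+h=2m\}.$$

Set
$$N=(R+1)(8m+1003),\quad K=8m+6,\quad \delta=\tfrac1{100},\quad \eta=\tfrac{1}{3000NU}.$$
A *pair of size $v$* is two consecutive targets $\sqrt v,-\sqrt v$. A *low pair* has size $1-\delta$. A *high pair with parameter $w$* has size $1+\delta+\eta w/2$. We build $N$ targets as follows.

1. There are zones $0,1,\dots,R$, each followed by a block of $1001$ zeros.
2. Each zone has $2m+1$ high pairs, with a low pair between consecutive ones. It thus has $8m+2$ targets.
3. The parameters in zone $0$ are $d_0,\ d_1-d_0,\ \dots,\ d_{2m}-d_{2m-1}$.
4. The parameters in zone $t\ge1$ are
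$$a^t_m-a^t_{m-1},\ \dots,\ a^t_1-a^t_0,\quad a^t_0+b^t_0,\quad b^t_1-b^t_0,\ \dots,\ b^t_m-b^t_{m-1}.$$
The middle high pair of this zone is its *anchor*, and its size is increased by a further $\delta$.

The *gain* of a bin is the square of its target sum divided by its length. With unit weights and optimal levels, the square error of a partition is $\sum_ny_n^2$ minus its total gain.

**Lemma 7.** The largest total gain with at most $K$ bins is $K-2+6\delta+\eta\Delta$.

*Proof.* Splitting a bin never decreases the gain, so we use exactly $K$ bins. Call a bin a *spike* if it consists of one nonzero target, and *dull* otherwise. Call a dull bin *central* if it contains the middle zero of a zero block.

All prefix sums of the targets lie in $[0,\sqrt{1.03}]$. Hence a dull bin gains at most $0.52$. A central bin is either all zeros or longer than $500$, so it gains at most $0.0021$.

The $\eta$-terms in the squared targets have total absolute value at most $3NU\eta=0.001$. Define the *excess* of a maximal run of spikes as its gain minus its length, with the $\eta$-terms omitted. Each run lies in one zone. Along a zone, the contributions to the excess follow the pattern $\delta,\delta,-\delta,-\delta,\dots$, with a further $\delta$ for each anchor target. Every excess is therefore a multiple of $\delta$, and:

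- In zone $0$, it is at most $2\delta$. Equality holds exactly when the run begins and ends with a complete high pair.
- In any other zone, it is at most $4\delta$. Equality holds exactly when the run begins and ends with a complete high pair and contains the anchor.

Call a partition *canonical* if it has two dull bins and two runs of spikes, where the first run is a prefix of zone $0$ with excess $2\delta$, and the second has excess $4\delta$. The first run has length $2+4h$ for some $h$. The second consists of the anchor of some zone $t$, with $4i$ targets on its left and $4j$ on its right. Having $K$ bins means $i+j+h=2m$, and every such choice of $t,i,j,h$ occurs.

The dull bins of a canonical partition consist of complete pairs and zeros, so they gain nothing. The parameters telescope, and the total gain is
$$K-2+6\delta+\eta(a_i^t+b_j^t+d_h)\ \ge\ K-2+0.059. \tag{4}$$

It remains to show that every other partition is worse. Let $D$ be its number of dull bins. Every run of spikes is followed by a dull bin, so there are at most $D$ runs. There are three cases.

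1. *There is only one central bin.* It contains all middle zeros, so the other bins contain only zeros and targets of zone $0$. A bin gains at most the sum of its squared targets. The total is below $8m+3<K-2$.
2. *There are at least two central bins and $D\ge3$.* The total is at most
$$(K-D)+0.04D+0.001+0.0042+0.52(D-2)<K-2.$$
3. *There are two central bins and $D=2$.* The $8m+4$ spikes do not fit into one zone, so they form two runs. Both dull bins follow runs. Hence the first run is a prefix of zone $0$, and the second lies in a later zone. If the partition is not canonical, their total excess is at most $5\delta$. The total gain is then at most $K-2+0.0552$.

In each case, the gain is smaller than (4). ∎

**Theorem 5.** Fix $0<\kappa\le1$ and $\varepsilon>0$. Under Assumption 2, the budgeted problem for the square error cannot be solved in $O((NK)^{1-\varepsilon}\operatorname{polylog}Y)$ time. This holds even with unit weights, integer targets in $[-Y,Y]$, and $K=\Theta(N^\kappa)$.

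*Proof.* Take an instance $a,b,e$ of the upper bound problem. Outside their index range, extend $a$ and $b$ by $-3U$, and $e$ by $3U$. Put $m=\lceil M^\kappa\rceil$ and $R=\lceil M/m\rceil$. For each $u\in\{0,\dots,R-1\}$, form the block
$$a_i^t=a_{(t-1)m+i},\qquad b_j^t=b_{(u-t+1)m+j},\qquad d_h=-e_{um+2m-h}.$$
Every inequality of the instance appears in some block, and a sum involving an extended entry is negative. So some inequality is violated exactly when some block has $\Delta>0$.

Each block gives an instance with $N=\Theta(M)$ and $K=\Theta(M^\kappa)$. Round its targets to multiples of $\xi=\eta/(10N)$. The gain of a partition is the squared norm of an orthogonal projection of the target vector. Rounding therefore changes it by at most $3N\xi=0.3\eta$. By Lemma 7, the optimal error still determines the integer $\Delta$. Dividing the targets by $\xi$ makes them integers with $O(\log(MU))$ bits.

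An algorithm with the stated running time would let us build and solve all $R$ instances in
$$O\big(R\,(M+(Mm)^{1-\varepsilon})\operatorname{polylog}(MU)\big)\ \le\ O\big((M^{2-\kappa}+M^{2-\varepsilon})\operatorname{polylog}(MU)\big)$$
time. This contradicts Assumption 2. ∎

**Remark 2.** Like the classical dynamic program, our exact algorithm counts arithmetic operations at unit cost. The upper and lower bounds also match at bounded precision. The reduction tolerates an additive error of $1$ on its integer instances, since $0.3\eta+\xi^2<\eta/2$. Our algorithm accepts arbitrary values $G_i$, so rounding them to multiples of $1/(2K)$ after each run achieves this error with numbers of $O(\log(NY))$ bits.

### B. Access to Individual Losses is Not Enough

Assumption 1 concerns sums of consecutive losses. The anytime algorithm of [1] needs only derivatives of the individual losses. Once the number of steps is limited, such access cannot give a subquadratic exact algorithm.

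**Proposition 1.** Suppose that a query returns the value and derivatives of one loss at one point. Any algorithm that finds an optimal two-step staircase with probability at least $2/3$, for all smooth strictly convex losses, needs $\Omega(N^2)$ queries. The same holds for monotone staircases.

*Proof.* Let $S_i=-\sqrt{i(N-i)}$, $y_n=S_n-S_{n-1}$, and $l_n(\theta)=(\theta-y_n)^2$ on $\Theta=[-N,N]$. Every cut $1\le i<N$ has the same gain,
$$S_i^2\left(\frac1i+\frac1{N-i}\right)=N.$$
The optimal left levels $\mu_i=S_i/i$ are distinct and negative. The optimal right levels are positive.

Choose smooth functions $\psi_i\ge0$ with $\psi_i(\mu_i)>0$ and pairwise disjoint compact supports in the negative reals. For $n\le i<N$, let instance $(n,i)$ replace $l_n$ by $l_n-\epsilon\psi_i$. For small $\epsilon>0$, the losses stay strictly convex and the cut $i$ improves. The other cuts do not improve, because their optimal levels are at a positive distance from the support of $\psi_i$. So $i$ is the unique optimal cut, and its staircase is monotone.

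A query distinguishes at most one of these $\binom N2$ instances from the unperturbed losses. A deterministic algorithm with $Q$ queries therefore gives the same answer on all but at most $Q$ of them. That answer is correct for at most $N-1$ instances. Its success probability on a uniformly random instance is at most $(Q+N-1)/\binom N2$. Averaging over the random choices gives the same bound for randomized algorithms. ∎

## VII. Conclusion

We have shown that optimal staircases can be found exactly without the quadratic cost of the classical dynamic program. The reason is that domination between arcs persists when convex losses are removed. For the square error, the penalized problem takes $O(N\log^2N)$ time, and it can be solved online. The budgeted problem takes $O(KN\log^2N)$ time, which is optimal up to subpolynomial factors under the min-plus convolution hypothesis. Robust convex losses and the monotonicity constraint cost only further logarithmic factors. The optimal power of the logarithm remains open.
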